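# Which Directions Make the Euclidean Norm Hard for One ReLU Layer?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bailey and Telgarsky proved a lower bound of order $n^{-2}$ for approximating the Euclidean norm by $n$ ReLUs, using a single affine slice of the unit ball. We ask how the optimal error depends on which input directions are allowed. Fix the dimension, and let $q$ be a nondegenerate indefinite quadratic form with $m$ positive eigenvalues. For networks with nonnegative outer weights, the optimal uniform error on the part of the ball where $q\ge0$ is $\Theta(n^{-1/2-3/(2m)})$. In particular, the rate $n^{-2}$ is attained in every dimension once any fixed band of directions around an equator is removed. For bias-free networks on a conical tube around a proper $m$-dimensional subspace, we show that negative outer weights improve the exponent if and only if $m$ is even.**

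## I. INTRODUCTION

The Euclidean norm is a basic test case for shallow networks. Bailey and Telgarsky [1] consider sums of $n$ ReLUs with no outer coefficients. They prove a lower bound of order $n^{-2}$ for the norm by counting affine pieces on the slice $x_1=1/2$. On the whole ball in $\mathbb R^d$, their problem amounts to approximating a ball by zonotopes (see [2] and Lemma II.1). Put
$$\alpha_m=\frac12+\frac3{2m}.$$
The optimal error for that problem has order $n^{-\alpha_{d-1}}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [3], and the upper bound to Matoušek [4] and Siegel [5]. For $d\ge3$ this is worse than $n^{-2}$. Yet the slice misses only the directions near an equator, and enlarging it makes that set as thin as we like. So is piece counting wasteful on the slice, or is the slice really easier than the ball?

We show that the slice is easier, and that the difficulty comes from subspaces contained in the set $K$ of allowed directions. For $1\le m\le d-1$ we prove three results.

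- If the interior of $K$ contains the unit sphere of an $m$-dimensional subspace, the error is at least $cn^{-\alpha_m}$ (Theorem III.1).
- If every hyperplane through the origin contains a subspace of dimension $d-1-m$ that misses $K$, the error is at most $Cn^{-\alpha_m}$ (Theorem IV.1).
- For bias-free networks on a tube around an $m$-dimensional subspace, negative outer weights improve on the exponent $\alpha_m$ exactly when $m$ is even (Theorem V.1).

The first two bounds match, with no logarithms, for quadratic cones and for thin neighborhoods of the $m$-sparse vectors. For these sets, the best bounds we know of in the literature come from the global theorems. They give $n^{-\alpha_{d-1}}$ from above and, by restriction to a subspace when $m\ge2$, $n^{-\alpha_{m-1}}$ from below. Both are strictly improved for $2\le m\le d-2$.

With signed weights, Siegel and Xu [6] obtained the $L_2$ rate $n^{-2}\log n$ for very smooth functions on a cube. We share their strategy of distributing neurons among low-dimensional summands, but we must keep every summand nonnegative. Yang and Shi [7] study a different effect of the domain, that of its boundary on worst-case rates over coefficient-constrained classes. The parity in our third result is related to the fact that zonoids have a local equatorial characterization in even dimensions [8] but not in odd ones [9].

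## II. SETTING

The dimension $d\ge2$ is fixed, $S$ is the unit sphere, and $K\subseteq S$ is closed with $K=-K$. Constants may depend on $d$, $K$ and the target function, but not on $n$. As in [1], a network has the form
$$\tilde f(x)=\sum_{i=1}^n \mathrm{ReLU}(\langle v_i,x\rangle+b_i).$$
Let $E_n(K)$ be the infimum, over networks, of the uniform distance from $\tilde f$ to $|x|$ on $\{rx:0\le r\le1,\ x\in K\}$.

An *$n$-sum* is a function $\sum_{i=1}^n|\langle v_i,x\rangle|$, that is, the support function of a zonotope. A *signed $n$-sum* is a function $\sum_{i=1}^n\pm|\langle v_i,x\rangle|$. Let $Z_n(K)$ and $Z_n^\pm(K)$ be the corresponding optimal uniform errors for $|x|$ on $K$. Up to a factor 2 in $n$, $Z_n^\pm$ is the optimal error of bias-free networks with real outer weights, as one sees by taking even parts.

**Lemma II.1.** *We have $E_{2n}(K)\le Z_n(K)$. If $K$ spans $\mathbb R^d$, then $Z_n(K)\le CE_n(K)$.*

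*Proof.* The first claim follows from $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$. For the second, let $\tilde f$ have error $\varepsilon$. Then
$$F(x)=\tilde f(x)+\tilde f(-x)-2\tilde f(0)=\sum_i\big(|\langle v_i,x\rangle|-|b_i|\big)_+$$
is within $4\varepsilon$ of $2|x|$ on the domain. So $F(x)-2F(x/2)\le12\varepsilon$ on $K$. The $i$th summand contributes a nonnegative amount to this difference, and it contributes exactly $|b_i|$ when $|\langle v_i,x\rangle|\ge2|b_i|$.

Choose a basis $x^1,\dots,x^d$ in $K$ and $c>0$ such that $\max_j|\langle v,x^j\rangle|\ge2c|v|$ for all $v$. With $I=\{i:|b_i|\le c|v_i|\}$, we get $\sum_{i\in I}|b_i|\le12d\varepsilon$. For $x\in K$, the summands outside $I$ vanish at $cx$. Hence $F(cx)$ is within $12d\varepsilon$ of $c\sum_{i\in I}|\langle v_i,x\rangle|$, and $\frac12\sum_{i\in I}|\langle v_i,x\rangle|$ has error $O(\varepsilon)$ on $K$. □

For a measure $\nu$ on $\mathbb R^d$, write $h_\nu(x)=\int|\langle v,x\rangle|\,d\nu(v)$. Let $\sigma$ be the uniform measure on $S$, scaled so that $h_\sigma(x)=|x|$. The cosine transform is $\mathcal C\rho=h_{\rho\sigma}$. We use two known facts.

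**(F1)** [5, Theorem 1] Let $k\ge1$, and let $\nu\ge0$ have mass $M$ and be carried by a fixed bounded subset of a $(k+1)$-dimensional subspace. For every $n\ge0$, some $n$-sum is within $CM(n+1)^{-\alpha_k}$ of $h_\nu$ on $S$. The constant depends only on $k$ and the radius of the set. (The case $n=0$ is trivial.)

**(F2)** [3] On spherical harmonics of even degree $i$, $\mathcal C$ acts by a nonzero scalar of modulus $\asymp(1+i)^{-(d+2)/2}$.

## III. FOURIER LOWER BOUND

The Fourier transform of an $n$-sum is supported on $n$ lines, a fact also exploited in [10]. As is usual in lower bounds for quadrature, we test against bumps that avoid these lines. The new difficulty is that the test function also sees directions outside $K$, where we have no bound on the error.

**Theorem III.1.** *Let $1\le m\le d-1$, and suppose the interior of $K$ in $S$ contains the unit sphere of an $m$-dimensional subspace. Then $Z_n(K)\ge cn^{-\alpha_m}$ and $E_n(K)\ge cn^{-\alpha_m}$. If $m$ is odd, then also $Z_n^\pm(K)\ge cn^{-\alpha_m}$.*

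*Proof.* By Lemma II.1 it suffices to treat sums. Restrict to an $(m+1)$-dimensional subspace containing the given one. We may then assume that $d=m+1$ and that $K\supseteq S\cap\Gamma$, where
$$\Gamma=\{x:|x_d|\le\beta|x|\},\qquad 0<\beta<1.$$
The optimal errors are nonincreasing in $n$. So if the claim fails, there are $n$-sums $h_n$ (possibly signed, if $m$ is odd) whose errors $\varepsilon_n$ on $K$ satisfy $\varepsilon_nn^{\alpha_m}\to0$ along a subsequence.

*Test functions.* Let $\Omega=\{u\in S:|u-e_d|<\beta/2\}$. Then
$$\langle u,x\rangle\operatorname{sgn}x_d\ge\beta|x|/2\qquad(u\in\Omega,\ x\notin\Gamma).\tag{1}$$
Take a nonzero, smooth, even function $a$ of one sign, supported in $1<|r|<2$, and put $\psi(t)=\int a(r)e^{irt}dr$. For $p\in C_c^\infty(\Omega)$ define
$$\phi_p(x)=\int_\Omega p(u)\,\psi(\langle u,x\rangle)\,d\sigma(u)=\int_{\mathbb R^d}P(\xi)e^{i\langle\xi,x\rangle}d\xi .$$
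Here $P(ru)=c|r|^{1-d}a(r)p(u)$ for $r\in\mathbb R$ and $u\in\Omega$, and $P=0$ elsewhere. Since $P\in C_c^\infty$, $\phi_p$ is a Schwartz function.

For $v\in S$, the integral of $\phi_p$ over the hyperplane $\langle v,x\rangle=t$ is $(2\pi)^{d-1}\int P(rv)e^{irt}dr$. Away from $0$, the Fourier transform of $|t|$ is $-2r^{-2}$. So, after multiplying $a$ by a nonzero constant,
$$\int|\langle v,x\rangle|\,\phi_p(x)\,dx=p(v)+p(-v).\tag{2}$$

Suppose that $p$ vanishes at the points $\pm v_i/|v_i|$ given by the nonzero terms of $h_n$. By (2),
$$\int(h_n(x)-|x|)\,\phi_p(x)\,dx=-2\int p\,d\sigma .$$
We evaluate the part of the left side outside $\Gamma$ in polar coordinates. Fubini's theorem applies by (1), and gives
$$\int_\Omega p\,w_n\,d\sigma=-\int_\Gamma(h_n(x)-|x|)\,\phi_p(x)\,dx,\tag{3}$$
where
$$w_n(u)=2+\gamma\int_{S\setminus\Gamma}\frac{h_n(x)-1}{|\langle u,x\rangle|^{d+1}}\,dx,\qquad \gamma=\int_0^\infty r^d\psi(r)\,dr .$$

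*The functions $w_n$ stay away from zero on some cap.* If $m$ is odd, then $d$ is even. In that case $\gamma$ is a multiple of $a^{(d)}(0)=0$, so $w_n\equiv2$ whatever the signs in $h_n$.

If $m$ is even, the $h_n$ are seminorms that are uniformly bounded on $K$. Since $K$ contains a basis, they are uniformly bounded on $S$. Pass to a subsequence along which $h_n-1$ has a weak-\* limit $g\in L^\infty(S)$. By (1) the $w_n$ are equicontinuous, so they converge uniformly on $\Omega$ to a continuous function $w$.

Suppose that $w\equiv0$. Taking $u=(e_d+ye_1)/\sqrt{1+y^2}$ with $y$ real and small, we get
$$2(1+y^2)^{-(d+1)/2}=-\gamma\int_{S\setminus\Gamma}\frac{g(x)\,dx}{(|x_d|+y\,x_1\operatorname{sgn}x_d)^{d+1}} .$$
The right side is holomorphic and bounded in the strip $|\operatorname{Re}y|<\beta/2$. The left side is holomorphic in the unit disc and blows up as $y\to i$ along the imaginary axis. This is impossible, so $w\not\equiv0$.

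In both cases there is therefore a fixed cap $\Omega'\subseteq\Omega$ on which $w_n$ has constant sign and $|w_n|\ge c$, for all large $n$ in the subsequence.

*Choice of $p$.* The cap $\Omega'$ contains $4n$ disjoint caps of radius $\lambda=cn^{-1/m}$. At least $2n$ of them avoid all the points $\pm v_i/|v_i|$. Let $p\ge0$ be a sum of standard bumps on $2n$ such caps, so that $\int p\,d\sigma\ge c$ and $\|p\|_{C^k}\le C_k\lambda^{-k}$.

The derivatives of $P$ of order $k$ then have $L_2$ norm $O(\lambda^{-k})$. Plancherel's theorem gives $\|(1+\lambda|x|)^{d+2}\phi_p\|_{L_2}\le C$. By Cauchy–Schwarz,
$$\int|x|\,|\phi_p(x)|\,dx\le C\lambda^{-1-d/2}\le Cn^{\alpha_m}.$$
Now (3) yields $c\le C\varepsilon_nn^{\alpha_m}$, a contradiction. □

Nonnegativity of the weights was used only to bound $h_n$ on $S$. Signed sums can therefore beat $n^{-\alpha_m}$ only by becoming large outside $K$. We will see in Section V that they can do so.

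## IV. UPPER BOUND

The sampling method of [1] starts from a measure that represents the target. On a proper subset of directions this measure need not be unique. We use that freedom to find a nonnegative one carried by countably many $(m+1)$-dimensional subspaces, with rapidly decaying masses.

**Theorem IV.1.** *Let $1\le m\le d-1$. Suppose every hyperplane through the origin contains a linear subspace of dimension $d-1-m$ disjoint from $K$. Then for every even, smooth, strictly positive $\rho$ on $S$, some $n$-sum is within $Cn^{-\alpha_m}$ of $\mathcal C\rho$ on $K$. In particular, $Z_n(K)$ and $E_n(K)$ are $O(n^{-\alpha_m})$.*

The hypothesis on $K$ is in force in the next three lemmas.

**Lemma IV.2.** *There are a symmetric open set $U$ with $K\subseteq U\subseteq S$, and linear maps $Q_j$ $(j\ge0)$ from $C(S)$ to signed measures on a fixed ball, with the following properties.*

*(a) If $r\ge0$ then $Q_jr\ge0$, and $Q_j1$ has mass at most $C$.*

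*(b) $Q_jr$ is carried by a union of at most $C4^{jd}$ subspaces of dimension $m+1$.*

*(c) For smooth $r$ and integers $k\ge0$ and $A\ge d$,*
$$\|h_{Q_jr}-\mathcal Cr\|_{C^k(U)}\le C_{k,A}\,4^{-jA}\|r\|_{C^{k+A}} .$$

*Proof.* Fix $u_0\in S$, and let $L\subseteq u_0^\perp$ be the subspace given by the hypothesis. Decompose $\mathbb R^d=\mathbb Ru_0\oplus W\oplus L$ orthogonally, so that $\dim W=m$. Since $K$ is compact and misses $L$, for some $c>0$ it lies in the open set
$$U_0=\{x\in S:\ |\langle u_0,x\rangle|>c\ \text{ or }\ |\mathrm{proj}_Wx|>c\}.$$
Near $u_0$ use the chart $(w,l)\mapsto(u_0+w+l)/|u_0+w+l|$, where $w\in W$, $l\in L$ and $|w+l|<c/2$. Cover $S$ by finitely many such charts, and take a subordinate smooth partition of unity. Let $U$ be the intersection of the corresponding sets $U_0$.

One chart contributes $\int_LF(l,x)\,dl$ to $\mathcal Cr(x)$, where
$$F(l,x)=\int_W|\langle u_0+w+l,x\rangle|\,\tilde r(w,l)\,dw .$$
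Here $\tilde r$ is $r$, written in the chart, times a fixed nonnegative smooth function of compact support. We claim that
$$\|F\|_{C^k(L\times U)}\le C_k\|r\|_{C^k}.$$
Where $|\langle u_0,x\rangle|>c$, the linear form has constant sign on the support of $\tilde r$, and the claim is clear. Otherwise some orthonormal coordinate $x_i$ of $\mathrm{proj}_Wx$ exceeds $c/\sqrt m$ in modulus. Replace the variable $w_i$ by $t=\langle u_0+w+l,x\rangle$. The nonsmooth factor becomes $|t|$, and derivatives in $(l,x)$ fall only on $\tilde r$ and the Jacobian $|x_i|^{-1}$. This proves the claim.

Now replace the integral over $L$ by its Riemann sum on the cubic lattice of mesh $4^{-j}$. (If $L=\{0\}$, nothing changes.) The term at a lattice point $l$ equals $h_\nu$ for a measure $\nu$ on $u_0+l+W$, which lies in a subspace of dimension $m+1$. Let $Q_jr$ be the sum of these measures over all lattice points and charts. Then (a) and (b) hold.

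The function $F$ has compact support in $l$, and $A>\dim L$. Poisson summation, applied to the $x$-derivatives of $F$, gives (c). □

Put $B=2d+3$.

**Lemma IV.3.** *Suppose $r_j\in C(S)$ and $\|r_j\|_\infty\le M4^{-jB}$. Then some signed $n$-sum is within $CMn^{-\alpha_m}$ of $\sum_jh_{Q_jr_j}$ on $S$. If all $r_j\ge0$, it can be taken to be an $n$-sum.*

*Proof.* Split $Q_jr_j$ into at most $C4^{jd}$ measures, each of one sign and carried by one $(m+1)$-dimensional subspace. Their masses add up to at most $CM4^{-jB}$. Apply (F1) to each with $n_j=\lfloor cn4^{-j(d+1)}\rfloor$ terms. For small $c$, this uses at most $n$ terms altogether. Since $\alpha_m\le2$, the total error is at most
$$CM\sum_j4^{-jB}\,4^{2j(d+1)}\,n^{-\alpha_m}\le C'Mn^{-\alpha_m}.\qquad\square$$

Fix an even smooth function $\chi$, supported in $U$ and equal to 1 on $K$.

**Lemma IV.4.** *There are $J$, $k_0$ and $C$ with the following property. For every even smooth $g$ on $S$, there are $r_j\in C(S)$, $j\ge J$, such that*
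$$g=\sum_{j\ge J}h_{Q_jr_j}\ \text{ on }K,\qquad\|r_j\|_\infty\le C4^{-jB}\|g\|_{C^{k_0}} .$$

*Proof.* Put $s=2B+d$ and $k_0=s+d+2$, and let $H^s$ be the Sobolev space of even functions on $S$. By (F2), $\|\mathcal C^{-1}g\|_{H^s}\le C\|g\|_{C^{k_0}}$.

Let $\Delta_J$ be the projection onto spherical harmonics of degree at most $2^J$. For $j>J$, let $\Delta_j$ be the projection onto degrees in $(2^{j-1},2^j]$. Sobolev embedding gives
$$\|\Delta_jr\|_{C^k}\le C_k2^{j(k+d)}\|\Delta_jr\|_{L_2},\tag{4}$$
with constants independent of $J$. Define a linear operator on $H^s$ by
$$Rr=\sum_{j\ge J}\mathcal C^{-1}\big[\chi\cdot(\mathcal C\Delta_jr-h_{Q_j\Delta_jr})\big].$$
Use Lemma IV.2(c) with $k=k_0$ and $A=k_0+d+1$, followed by (4). The $j$th term has $H^s$ norm at most
$$C4^{-jA}\,2^{j(k_0+A+d)}\|r\|_{L_2}=C2^{-j}\|r\|_{L_2}.$$
We can therefore fix $J$ so that $\|R\|\le1/2$.

Since $\chi=1$ on $K$, we have $\mathcal C(r-Rr)=\sum_jh_{Q_j\Delta_jr}$ on $K$. Take $r=(I-R)^{-1}\mathcal C^{-1}g$ and $r_j=\Delta_jr$. By (4),
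$$\|r_j\|_\infty\le C2^{j(d-s)}\|r\|_{H^s}\le C'4^{-jB}\|g\|_{C^{k_0}},$$
where the constants may now depend on $J$. □

*Proof of Theorem IV.1.* The $r_j$ of Lemma IV.4 may change sign, so we first set aside a positive reserve at every level. Let
$$\kappa=\sum_{j\ge J}4^{-jB}h_{Q_j1}.$$
By Lemma IV.2(c), for each $k$ the functions $h_{Q_j1}$ are bounded in $C^k(U)$ uniformly in $j$. So $\chi\kappa$ is smooth and even, and by (F2) it equals $\mathcal C\rho_0$ for a smooth even $\rho_0$. Choose $\epsilon>0$ so small that $\rho_1=\rho-\epsilon\rho_0$ is positive.

By Lemma IV.2(c) again, $g_i=\chi\cdot(\mathcal C\rho_1-h_{Q_i\rho_1})$ tends to $0$ in $C^{k_0}$ as $i\to\infty$. Fix $i\ge J$ so large that Lemma IV.4 represents $g_i$ with $\|r_j\|_\infty\le\epsilon4^{-jB}$. On $K$ we then have the exact identity
$$\mathcal C\rho=h_{Q_i\rho_1}+g_i+\epsilon\kappa=h_{Q_i\rho_1}+\sum_{j\ge J}h_{Q_j(\epsilon4^{-jB}+r_j)} .$$
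Every density on the right is nonnegative. Absorb $\rho_1$ into the term $j=i$ and apply Lemma IV.3. The last assertion of the theorem is the case $\rho=1$, together with Lemma II.1. □

The two theorems determine the rate for many sets. Each corollary below holds for $Z_n$ as well as $E_n$.

**Corollary IV.5.** *Let $q$ be a quadratic form with $m$ positive and $d-m$ negative eigenvalues, where $1\le m\le d-1$. For $K=\{x\in S:q(x)\ge0\}$, we have $E_n(K)=\Theta(n^{-\alpha_m})$.*

*Proof.* The unit sphere of the span of the positive eigenvectors lies in the interior of $K$. The span of the negative eigenvectors misses $K$, and it meets every hyperplane in dimension at least $d-1-m$. □

Taking $q=x_1^2-\delta^2|x|^2$ gives the rate $\Theta(n^{-2})$ on $\{x\in S:|x_1|\ge\delta\}$, for every fixed $0<\delta<1$. The cone for $\delta=1/2$ contains the slice used in [1]. The piece counting bound is thus sharp on that slice in every dimension.

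**Corollary IV.6.** *Let $d=3$, and let $K$ have nonempty interior. If $K$ contains no great circle, then $E_n(K)=\Theta(n^{-2})$. If the interior of $K$ contains a great circle, then $E_n(K)=\Theta(n^{-5/4})$.*

*Proof.* Apply both theorems with $m=1$ in the first case and $m=2$ in the second. □

**Corollary IV.7.** *Let $1\le m\le d-1$, and let $K$ consist of the unit vectors within distance $\delta$ of a unit vector with at most $m$ nonzero coordinates. For every sufficiently small fixed $\delta>0$, we have $E_n(K)=\Theta(n^{-\alpha_m})$.*

*Proof.* Theorem III.1 gives the lower bound. In any hyperplane, a generic subspace of dimension $d-1-m$ contains no nonzero $m$-sparse vector. Slightly rotated, it serves for all nearby hyperplanes and stays a positive distance from the $m$-sparse unit vectors. By compactness, one $\delta$ works for all hyperplanes, so Theorem IV.1 applies. □

## V. NEGATIVE WEIGHTS

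The networks of [1] have no negative outer weights. We now show that this restriction can change the exponent, even though the norm is itself a nonnegative mixture of ReLUs. Write $x=(z,y)\in\mathbb R^m\times\mathbb R^{d-m}$, and consider the tubes
$$K_\beta=\{x\in S:|y|\le\beta|z|\},\qquad 0<\beta<\infty .$$
By Corollary IV.5, $Z_n(K_\beta)=\Theta(n^{-\alpha_m})$.

**Theorem V.1.** *Let $1\le m\le d-1$ and $\beta>0$.*

*(a) If $m$ is odd, then $Z_n^\pm(K_\beta)=\Theta(n^{-\alpha_m})$.*

*(b) If $m$ is even, then $Z_n^\pm(K_\beta)=O(n^{-\alpha_m-\eta})$ for some $\eta=\eta(d,\beta)>0$.*

*(c) If $m$ is even and $\beta\le1/3$, then, with $C_0$ depending only on $d$,*
$$cn^{-\alpha_{m-1}}\le Z_n^\pm(K_\beta)\le Cn^{-\alpha_{m-1}+C_0\beta}.$$

The idea is to combine, with signs, the functions $|z+Ay|$ for matrices $A$. Each of these is a Euclidean norm in only $m$ variables. For a power series $T(s)=\sum_jt_js^j$, put
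$$\|T\|_M=\sum_j|t_j|M^{2j},\qquad f_T(z,y)=\sum_jt_j|y|^{2j}|z|^{1-2j}.$$

**Lemma V.2.** *Let $m$ be even. There is $C_0=C_0(d)$ such that, whenever $M\ge3$ and $\|T\|_M<\infty$, some signed $n$-sum is within $C_M\|T\|_M\,n^{-\alpha_{m-1}+C_0/M}$ of $f_T$ on $K_1$.*

*Proof.* Let $A$ range over $m\times(d-m)$ matrices, which have $\ell=m(d-m)$ entries. For a small $r=r(d)>0$ and all $x\in K_1$, the function $F_x(A)=|z+Ay|$ extends holomorphically, bounded by 2, to complex matrices with entries of modulus at most $4r$. Hence on the cube $I=[-r,r]^\ell$ it is within $C4^{-N}$ of its Taylor polynomial of degree $N$.

For a polynomial or power series $G$ in $A$, let $G_j$ denote its homogeneous part of degree $j$. Let $a\in S^{m-1}$ and $\theta\in S^{d-m-1}$ be independent and uniformly distributed. Pizzetti's formula states that the average over $a$ of the $t^{2j}$ Taylor coefficient of a smooth function at $z+ta$ is its $j$th iterated Laplacian at $z$, divided by $\prod_{i<j}(2i+2)(m+2i)$. The Laplacian of $|z|^s$ is $s(s+m-2)|z|^{s-2}$. Therefore
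$$\mathbb E\,(F_x)_{2j}(a\theta^\top)=c_j|y|^{2j}|z|^{1-2j},\qquad c_j=\mathbb E[\theta_1^{2j}]\prod_{i=0}^{j-1}\frac{(1-2i)(m-1-2i)}{(2i+2)(m+2i)} .$$
Because $m$ is even, no factor of the product vanishes. The factors tend to 1, and $\mathbb E[\theta_1^{2j}]\ge(d-m)^{-j}$ by Jensen's inequality. So $|c_j|\ge C_1^{-2j}$ for some $C_1=C_1(d)$.

On polynomials $G$ of degree at most $N$, define
$$\Lambda G=\sum_{2j\le N}t_j\,c_j^{-1}\,\mathbb E\,G_{2j}(a\theta^\top).$$
The univariate polynomial $s\mapsto G(sa\theta^\top)$ is bounded by $\sup_I|G|$ on $[-r,r]$. By Bernstein's ellipse inequality, it is bounded by $e^{\epsilon N}\sup_I|G|$ on the disc $|s|\le\epsilon r$, for any $\epsilon>0$. Take $\epsilon=C_2/M$, where $C_2=C_1/r$. Cauchy's estimates then give
$$|\Lambda G|\le e^{C_2N/M}\|T\|_M\sup_I|G| .$$
By the Hahn–Banach and Carathéodory theorems, there are $D\le(N+1)^\ell+1$ matrices $A_i\in I$ and reals $\kappa_i$ such that
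$$\Lambda G=\sum_i\kappa_iG(A_i),\qquad\sum_i|\kappa_i|\le e^{C_2N/M}\|T\|_M .$$
These do not depend on $x$.

Applied to the Taylor polynomial of $F_x$, the functional $\Lambda$ returns the terms of $f_T(x)$ with $2j\le N$. The remaining terms total at most $M^{-N}\|T\|_M$. Thus on $K_1$,
$$\Big|f_T(x)-\sum_i\kappa_i|z+A_iy|\Big|\le Ce^{-N}e^{C_2N/M}\|T\|_M .$$
By (F1) in $\mathbb R^m$, each $|z+A_iy|$ is within $CD^2n^{-\alpha_{m-1}}$ of an $\lfloor n/D\rfloor$-sum. Take $N=\lceil2\log n\rceil$. The total error is at most
$$C_M\|T\|_M\,n^{2C_2/M}(1+\log n)^{2\ell}\,n^{-\alpha_{m-1}},$$
so $C_0=3C_2$ works. □

*Proof of Theorem V.1.* Part (a) follows from Theorems III.1 and IV.1. The lower bound in (c) is Theorem III.1 applied to the odd integer $m-1$.

For the upper bounds, put $T(s)=\sqrt{1+\beta^2s}$, so that
$$|x|=|z|\,T\big(|y|^2/(\beta^2|z|^2)\big).$$
The linear substitution $y\mapsto y/\beta$ preserves signed sums and maps the cone over $K_\beta$ to the cone over $K_1$. By homogeneity, it changes errors by at most a constant factor. If $\beta\le1/3$, take $M=1/\beta$. Then $\|T\|_M=\sum_j|\binom{1/2}{j}|=2$, and Lemma V.2 gives (c).

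For (b), let $T_k$ be the Taylor polynomial of $T$ of degree $k$ about $s=2$. The radius of convergence is $2+\beta^{-2}>2$. With $k_0$ as in Lemma IV.4 for $K_\beta$, there is therefore $\tau>0$ such that
$$\|T-T_k\|_{C^{k_0}[0,4]}\le Ce^{-\tau k},\qquad\|T_k\|_M\le C(M^2+2)^k .$$
Let $\delta=(\alpha_{m-1}-\alpha_m)/3$, fix $M\ge\max(3,C_0/\delta)$, and take $k=\lfloor\delta\log n/\log(M^2+2)\rfloor$. By Lemma V.2, a signed $n$-sum approximates $f_{T_k}(z,y/\beta)$ on $K_\beta$ with error $O(n^{-\alpha_m-\delta})$.

Multiply the remainder $|x|-f_{T_k}(z,y/\beta)$ by a fixed even smooth cutoff that equals 1 on $K_\beta$ and is supported in the interior of $K_{2\beta}$. The result is smooth and even, with $C^{k_0}$ norm $O(e^{-\tau k})=O(n^{-\delta'})$ for some $\delta'>0$. By Lemmas IV.4 and IV.3, a second signed $n$-sum approximates it on $K_\beta$ with error $O(n^{-\alpha_m-\delta'})$. Adding the two sums proves (b). □

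For example, on a thin equatorial band in $\mathbb R^3$, nonnegative weights give exactly the exponent $5/4$, while signed weights give at least $2-O(\beta)$. On an equatorial band in $\mathbb R^4$, both kinds of sums have exponent $1$.

## VI. CONCLUSIONS AND FUTURE WORK

With nonnegative outer weights, every exponent $\alpha_1=2,\ \alpha_2=5/4,\ \dots,\ \alpha_{d-1}$ is the exact exponent for the Euclidean norm on some quadratic cone. The piece counting bound and the zonotope bound are the two ends of this list. For bias-free networks on tubes, negative weights improve the exponent precisely at its even steps.

Several questions remain. The hypotheses of Theorems III.1 and IV.1 are not complementary, so we do not determine the rate for every $K$, and other exponents may occur. Our constants depend on $K$, and it would be useful to track them as an excluded band shrinks with $n$. Finally, we have not found the exact signed exponent as a function of $\beta$ when $m$ is even, and our lower bounds do not cover networks that have both biases and negative weights.
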